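# Learning Kronecker-Structured Graphs with Arbitrarily Many Hidden Nodes, Given an Observed Patch in Each Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some nodes of a graph are hidden, smooth Gaussian signals determine only its Kron reduction, where a direct edge and a hidden path look the same. We show that connected Kronecker and strong products of two unknown graphs can escape this limitation. The signals are observed on a subset of rows and columns. We assume that each factor contains an *anchor*: a fully observed ball whose edges have relative strength at least a fixed constant. Anchors of radius $O(h+\log(1/\varepsilon))$ then identify, to accuracy $\varepsilon$, the true normalized edge weights between all observed nodes. They also identify the total normalized weight of the walks of each length up to $h$, including walks through hidden nodes. The rest of both factors is arbitrary.

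A polynomial-time estimator attains this accuracy from $(2^h/\varepsilon)^{O(1)}\log q$ signals with $q$ observed entries each, provided that the anchor centers are given or that the factors are large and have bounded weights and degrees. In the second case it recovers the edges between observed nodes exactly. Under a zero forcing condition it then also reconstructs the hidden nodes of an unweighted factor. Finally, an anchor radius linear in the size of the other factor identifies that factor's spectral data at its observed nodes exactly. For the Kronecker product, the logarithmic and linear orders of the radius are both necessary.

## 1 INTRODUCTION

Graph signal processing (GSP) needs a graph, and the graph must often be inferred from data. A standard model treats smooth signals as samples of a Gaussian field whose precision matrix is the graph Laplacian (Dong et al., 2016; Egilmez et al., 2017). For two-way data, Shi and Mishne (2025) take this graph to be a Kronecker or strong product and estimate its factors. Their application is EEG, with one factor for electrodes and one for time.

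That model assumes that every node is recorded. Electrodes, however, sample a small part of a large system, and a recording covers a limited time. The important question is then whether a learned edge is a direct connection or an effect of unrecorded nodes. For a general graph, no amount of data answers it. An edge of weight 1 and a hidden two-edge path of weights 2 produce the same observations. A hidden subgraph attached at a single node has no effect at all.

In this paper we show that product structure changes what can be identified. Different graph frequencies of one factor probe the other factor in different ways, and together they separate walks by their length. To use this, we must find a part of each unknown factor that is unaffected by hidden nodes. We must then separate the lengths using only that part, without a spectral gap. Our contributions are the following.

- We prove that one anchor in each factor identifies the true normalized weights between all observed nodes, with error exponentially small in the anchor radius. The competing model may be any product of the same type.
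- We give a polynomial-time estimator whose sample size does not depend on the number of hidden nodes. It needs the anchor centers, or else large factors with bounded weights and degrees. For such factors it recovers both induced subgraphs with high probability, even when rows and columns are kept at an arbitrarily small fixed random rate.
- We give conditions under which hidden nodes themselves are reconstructed. For the Kronecker product, we prove that anchors cannot simply be omitted, and that the order of their radius and the logarithmic sample size are optimal.

**Notations:** $e_x$ is a coordinate vector, $\otimes$ is the Kronecker product, and $\|\cdot\|$ is the operator norm. We write $A(i,j)$ for a matrix entry and $u\sim v$ for adjacency. For a polynomial, $\|g\|_1$ is the sum of the absolute values of its coefficients. A *contrast* is a vector whose entries sum to zero. $C$ denotes an absolute constant, and $C_\kappa$ a constant depending only on $\kappa$.

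## 2 BACKGROUND

### 2.1 Graph Representations

For $k=1,2$, let $G_k$ be a connected undirected graph on $p_k\ge2$ nodes. It has a nonnegative weight matrix $W_k$, weighted degrees $d_k(v)$, and degree matrix $D_k$. Its transition matrix and normalized adjacency matrix are
$$P_k=D_k^{-1}W_k,\qquad A_k=D_k^{-1/2}W_kD_k^{-1/2}.$$
The product graph has weights $w=W_1\otimes W_2$, degrees $d(i,b)=d_1(i)d_2(b)$, and Laplacian
$$L=D_1\otimes D_2-W_1\otimes W_2 .$$

In the *Kronecker case* both $W_k$ have zero diagonal. In the *strong case* both have positive diagonal, and each node counts as its own neighbor. Unit diagonals give the usual strong product (Shi and Mishne, 2025). Throughout, the case is known and the product is connected. Connectivity fails only in the Kronecker case with two bipartite factors.

### 2.2 Smooth Signals and Kron Reduction

A smooth signal has law $\mathcal N(0,L^\dagger)$. As usual for an improper field, we record it only up to an additive constant. For contrasts $u,v$, put
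$$\Gamma(u,v)=u^TL^\dagger v,\qquad \Gamma(u)=\Gamma(u,u),\qquad R(x,y)=\Gamma(e_x-e_y).$$
Thus $R$ is effective resistance, which is a metric.

We use standard facts about electrical networks (Dörfler and Bullo, 2013; Lyons and Peres, 2016). The Schur complement $L_S$ of $L$ on a node set $S$ is a Laplacian, called the Kron reduction. Its weights are
$$c_S(x,y)=d(x)\,\mathbb P_x(\text{the first node of }S\text{ visited after time }0\text{ is }y),\qquad x\ne y, \tag{1}$$
where $\mathbb P_x$ refers to the random walk started at $x$. For contrasts supported on $S$, we have $\Gamma(u,v)=u^TL_S^\dagger v$.

By (1), $c_S(x,y)=w(x,y)$ if all neighbors of $x$ lie in $S$. Also, every walk from $x$ to $y$ with interior outside $S$ contributes to $c_S(x,y)$. Its contribution is the weight of its first edge times the transition probabilities of its other steps.

## 3 KRONECKER STRUCTURED GRAPH LEARNING WITH HIDDEN NODES

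### 3.1 Product Graph Learning from a Submatrix

We observe $n$ independent signals on $O=O_1\times O_2$, where $O_k$ is a nonempty set of nodes of $G_k$. Put $q=|O|$. The sizes $p_1,p_2$ are unknown. The *observed law* is determined by $\Gamma$ on contrasts supported on $O$, or equivalently by $c_O$. We write $\widehat\Gamma$ and $\widehat R$ for the sample versions.

Our targets are the degrees $d_1(i)$, up to a common scale, and the entries $A_1^t(i,j)$ for $i,j\in O_1$. The case $t=1$ gives the true edges. Larger $t$ gives the action of polynomial graph filters of the whole factor, restricted to its observed nodes. Exchanging the factors gives the same results for $G_2$.

Fix a known $\kappa\in(0,1/2]$.

**Definition 3.1.** An observed node $v$ of $G_k$ is *closed* if all its neighbors are observed. It is *solid* if, in addition,
$$W_k(v,v')\ge\kappa\max\{d_k(v),d_k(v')\}\qquad\text{for every }v'\sim v.$$
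A node $a$ is an *anchor of radius $r$* if all nodes within distance $r$ of $a$ are solid and some node is at distance exactly $r$.

Let $a$ be an anchor of radius $r$ in $G_2$, and put $\omega_i=d_1(i)d_2(a)$. For a symmetric matrix $B$ with $\|B\|\le1$, define a finitely supported measure $\nu_B$ on $(-1,1)$ by
$$\int f\,d\nu_B=e_a^T(I-B^2)^2f(B)e_a .$$
Also define
$$v_k=(P_2^k-P_2^{k+2})^Te_a,\qquad \psi_k^B(\lambda)=\int\frac{\mu^k}{1-\lambda\mu}\,d\nu_B(\mu).$$
For $k\le r-1$, the vector $v_k$ is a contrast supported on $O_2$. It depends only on the rows of $P_2$ within distance $r$ of $a$.

With $D=D_1\otimes D_2$, contrasts satisfy
$$\Gamma(u,v)=u^TD^{-1/2}(I-A_1\otimes A_2)^\dagger D^{-1/2}v. \tag{2}$$
Since $D_2^{-1/2}v_k=d_2(a)^{-1/2}A_2^k(I-A_2^2)e_a$, diagonalizing $A_2$ gives
$$\sqrt{\omega_i\omega_j}\;\Gamma(e_i\otimes v_k,\,e_j\otimes v_0)=\big[\psi_k^{A_2}(A_1)\big](i,j). \tag{3}$$

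We therefore seek a combination of the functions $\psi_k^{A_2}$ that approximates $\lambda^t$. These functions depend on the hidden part of $G_2$. The main step is to find coefficients that depend only on the anchor and work for every hidden part.

### 3.2 Kronecker Product Graphs

Given an integer $h\ge1$ and $\varepsilon\in(0,1)$, set
$$m=\Big\lceil 72\kappa^{-3}\log\frac{2^{h+5}}{\varepsilon}\Big\rceil,\qquad r_0=2m+h+1,\qquad \zeta=\kappa^{8r_0},$$
$$N=\lceil18\kappa^{-2}\rceil,\qquad \tau=\kappa^{19N^2}.$$

**Local regression.** For $x=(i,b)\in O$, let
$$C_x=\Big\{y\in O\setminus\{x\}:\ \widehat R(x,y)\le3\kappa^{-2}\min_{y'\in O\setminus\{x\}}\widehat R(x,y')\Big\}.$$
Let $\widehat\theta$ minimize $\widehat\Gamma(e_x-\theta)$ over probability vectors on $C_x$. Normalize the vector $c\mapsto\sum_{j\ne i}\widehat\theta(j,c)$ to have sum one, delete entries below $\kappa/2$, and normalize again. Call the result $\widehat p_2^{\,x}$, and set it to zero if a normalization is impossible. Define $\widehat p_1^{\,x}$ symmetrically.

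**Locating an anchor.** A *cross* in a window $S=S_1\times S_2\subseteq O$ consists of distinct $i_1,i_2,i_3\in S_1$ and distinct $a_1,a_2,a_3\in S_2$. Its four *links* are the pairs
$$\{(i_2,a_2),(i_s,a_t)\},\qquad s,t\in\{1,3\}.$$
Its *forbidden pairs* are the pairs of distinct nodes of $S$ that share a row or column and include one of the nine nodes $(i_s,a_t)$.

For each pair of triples of observed nodes, let $S_k$ consist of the triple in $G_k$ and the supports of $\widehat p_k^{\,(i_s,a_s)}$, $s=1,2,3$. Then $|S_k|\le9/\kappa$. Estimate $L_S$ by inverting $\widehat\Gamma$ on the contrasts of $S$, and call the resulting weights $\widehat c_S$. Accept the cross if $\widehat c_S\ge\kappa/2$ on its links and $\widehat c_S\le\tau/2$ on its forbidden pairs.

Fix one accepted cross. For $b\in O_2$, use the window $S^b=S_1\times(\{b\}\cup\operatorname{supp}\widehat p_2^{\,(i_2,b)})$. Declare $b$ closed, with neighbors $\operatorname{supp}\widehat p_2^{\,(i_2,b)}$, if
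$$\widehat c_{S^b}((i_1,b),(i_3,b))\le\tau/2.$$
Choose a node $a$ whose breadth-first search to depth $r_0$ meets only nodes declared closed and reaches that depth. Set $i_0=i_2$.

**Separating walk lengths.** Starting at $a$, use the rows $\widehat P(b,\cdot)=\widehat p_2^{\,(i_0,b)}$ to find the ball $U$ of radius $r_0$. Form $\widehat v_k$ from $\widehat P$ as $v_k$ is formed from $P_2$. For $b,c\in U$, put
$$\widehat B(b,c)=(1+\zeta)^{-1}\sqrt{\widehat P(b,c)\widehat P(c,b)}.$$
With $\nu=\nu_{\widehat B}$, define polynomials $g_t(\mu)=\sum_kg_{t,k}\mu^k$ by
$$\sum_{t\ge0}g_t(\mu)z^t=\frac{1-\mu^2}{1-\mu z}\cdot
\frac{\det\Big[\int y^{k+l}(y-\mu)(1-y\mu)\frac{y-z}{1-yz}\,d\nu(y)\Big]_{k,l=0}^{m-2}}{\det\Big[\int y^{k+l}\,d\nu(y)\Big]_{k,l=0}^{m-1}}. \tag{4}$$
For $t\le h$, this uses moments of order at most $2m+h-1$. They involve only closed walks inside $U$. Finally, set
$$\widehat K_t(i,j)=\sum_k g_{t,k}\,\widehat\Gamma(e_i\otimes\widehat v_k,\,e_j\otimes\widehat v_0),$$
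$$\widehat\omega_i=\frac1{\widehat K_0(i,i)},\qquad \widehat A_t(i,j)=\sqrt{\widehat\omega_i\widehat\omega_j}\,\widehat K_t(i,j). \tag{5}$$

### 3.3 Strong Product Graphs

A strong product has edges within rows and columns, so we change the definition of a forbidden pair. There are now six:
$$\{(i_s,a_1),(i_s,a_3)\}\quad\text{and}\quad\{(i_1,a_s),(i_3,a_s)\},\qquad s=1,2,3.$$
The other steps are unchanged.

> **Algorithm 1.**
> **Input:** signals on $O$, the product type, and $\kappa,h,\varepsilon$.
> 1. Solve the local regressions, unless the rows of $P_2$ near its anchor are given.
> 2. If no anchor is given, find $i_0$ and $a$ by the cross test.
> 3. Compute $\widehat v_k$, $\widehat B$, and the polynomials (4).
> 4. Return the estimates (5) for $i,j\in O_1$ and $0\le t\le h$.

## 4 THEORETICAL RESULTS

Each result states which of the following assumptions it uses. Proofs are in Appendix A.

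- **(A1)** $G_2$ has an anchor $a$ of radius $r\ge2$.
- **(A2)** $G_1$ has an anchor $i_0$ of radius 2.
- **(A3)** In both factors, every nonzero weight is at least $\kappa^{1/2}$, every weighted degree is at most $\kappa^{-1/2}$, and there are more than $N$ nodes.

Assumptions (A1) and (A2) concern one ball each. Away from those balls, they allow hubs, dense subgraphs and arbitrary weights. None of the three assumptions bounds the spectral gap or the number of hidden nodes.

**Theorem 4.1 (Identifiability).** *Suppose that $(G_1,G_2)$ satisfies (A1) and (A2). Let $(G_1',G_2')$ be any connected product of the same type, with the same observed sets and the same observed law.*

*(a) If $r\ge r_0$, then $|A_1^t(i,j)-(A_1')^t(i,j)|\le\varepsilon$ for all $i,j\in O_1$ and $t\le h$.*

*(b) If $r\ge3p_1+1$, then $A_1^t(i,j)=(A_1')^t(i,j)$ for all $i,j\in O_1$ and all $t\ge0$. Moreover, $d_1$ and $d_1'$ are proportional on $O_1$.*

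Part (b) determines the restrictions to $O_1$ of all spectral projections of $A_1$, together with the eigenvalues for which these restrictions are nonzero. By (2), the observed law depends on $G_1$ only through these data and the observed degrees. So part (b) extracts all the available information about $G_1$.

These data can determine the whole weighted factor. A graph satisfies the *Two-Points Condition* if every set of at least two nodes has two members, each of which is the unique nearest member to some observed node. Trees with all leaves observed are examples. Blåsten et al. (2023, Theorem 1.5) prove that, among connected graphs satisfying this condition, the first-passage time distributions between observed nodes determine the graph and its weights up to scale. The renewal equation computes those distributions from the entries $P_1^t(i,j)$. Hence, if $G_1$ and $G_1'$ in part (b) both satisfy the condition, they agree up to scale and the labels of hidden nodes.

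The next theorem gives the sample size.

**Theorem 4.2 (High-dimensional consistency).** *Suppose that (A1) holds with $r\ge r_0$, together with one of the following:*

*(i) the node $a$ and the rows of $P_2$ within distance $r_0$ of it are given;*

*(ii) (A2) holds, and the two nodes $i_0$ and $a$ are given;*

*(iii) (A2) and (A3) hold, and no anchor is given.*

*Let $\delta\in(0,1)$ and*
$$n\ge\kappa^{-C(r_0+\kappa^{-4})}\log(q/\delta).$$
*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$|\widehat A_t(i,j)-A_1^t(i,j)|\le\varepsilon,\qquad |\widehat\omega_i/\omega_i-1|\le\varepsilon$$
*for all $i,j\in O_1$ and $t\le h$. Here $\omega_i$ refers to the anchor that the algorithm uses. The algorithm solves at most $q$ convex quadratic programs and otherwise uses $\operatorname{poly}(n,q)$ arithmetic operations.*

For fixed $\kappa$, the radius is $O(h+\log(1/\varepsilon))$ and the sample size is $(2^h/\varepsilon)^{O(1)}\log(q/\delta)$. Case (i) places no further condition on $G_1$ or on the choice of $O_1$.

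To describe the recovery of hidden nodes, mark the nodes of $O_1$. In each round, every marked node with exactly one unmarked neighbor marks that neighbor. We say that $O_1$ *forces $G_1$ in $\ell$ rounds* if all nodes are then marked. This process is known as zero forcing.

**Corollary 4.3 (Exact recovery).** *Suppose that (A1)–(A3) hold, with $r\ge C_\kappa h$ and $n\ge e^{C_\kappa h}\log(q/\delta)$. With probability at least $1-\delta$, the following are recovered in polynomial time, without being given an anchor:*

*(a) the edge set of the subgraph of $G_1$ induced by $O_1$, and every distance of at most $h$ in $G_1$ between observed nodes;*

*(b) all of $G_1$, up to the labels of hidden nodes, if its nonzero weights equal 1 and $O_1$ forces it in at most $(h-1)/2$ rounds.*

Anchors do not have to be planned in advance.

**Corollary 4.4 (Random and adversarial hiding).** *Assume (A3), put $M=\kappa^{-(r+2)}$, and suppose $p_k>M$. Then $G_k$ has an anchor of radius $r$ whenever fewer than $p_k/M$ of its nodes are hidden. If each node is instead observed independently with probability $\rho$, it has one with probability at least $1-\exp(-\rho^Mp_k/M^2)$.*

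*In particular, for fixed $\kappa$ and $\rho>0$, both induced edge sets are recovered from $O_\kappa(\log(p_1p_2))$ signals, with probability tending to one as $\min(p_1,p_2)\to\infty$.*

Our last theorem shows what cannot be improved.

**Theorem 4.5 (Lower bounds).** *Consider the Kronecker case.*

*(a) For every $r\ge2$, there are two models with the same observed law that satisfy (A1) and (A2) with $\kappa=1/2$. Their second factor is the fully observed cycle of length $2r+1$, and their first factors have at most $4r+13$ nodes. For some $i,j\in O_1$,*
$$A_1(i,j)\ge e^{-Cr},\qquad A_1'(i,j)=0.$$

*(b) Without (A1), two edge-disjoint, unweighted, 4-regular first factors can give the same observed law, even with all rows and half of the columns observed.*

*(c) Let $G_2$ be an unweighted odd cycle, with nothing hidden in either factor. Recovering every connected unweighted $G_1$ on $p_1\ge5$ nodes with maximum degree 3, with probability at least $1/2$, requires $n\ge\log(p_1/4)/(2p_2^2)$.*

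By part (a), accuracy $\varepsilon$ requires a radius of order $\log(1/\varepsilon)$, and exact identification requires a radius of order $p_1$. Both orders match Theorem 4.1.

## 5 RELATED WORK

**Product Graph Learning.** Kadambari and Chepuri (2021) and Shi and Mishne (2024) learn Cartesian products. Einizade and Hajipour Sardouie (2023) use spectral templates. We adopt the model of Shi and Mishne (2025), whose analysis assumes full observation and bounded nonzero Laplacian eigenvalues. Our proofs do not use their theorems. Ortiz-Jiménez et al. (2018) sample rows and columns to reconstruct signals on a known product.

**Hidden Nodes.** Chandrasekaran et al. (2012) identify the observed subgraph when the hidden effect has low rank and is spread out. Buciulea et al. (2022) treat smooth and stationary signals with far fewer hidden than observed nodes. Anandkumar and Valluvan (2013) allow many hidden nodes in locally tree-like models with correlation decay. These methods do not require a product. We use the product and its anchors in place of their conditions on the hidden part.

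**Inverse Problems.** Curtis et al. (1998) study recovery of planar networks from their Kron reduction. Chung and Yau (2000) express Green's functions of Cartesian products through those of the factors. The closest conceptual precedent is Dos Santos Ferreira et al. (2016), who obtain spectral data of a manifold from measurements on its product with a line. Here the second factor may itself be unknown and mostly hidden. Blåsten et al. (2023) start from timed observations of a random walk, which Theorem 4.1(b) obtains from static signals. Zero forcing was used to identify weights on known graphs by Burgarth and Maruyama (2009) and van Waarde et al. (2018). Corollary 4.3(b) adapts their argument.

**Techniques.** The regression step follows neighborhood selection (Meinshausen and Bühlmann, 2006). Kelner et al. (2020) give related guarantees without condition number bounds. Interpolation by Blaschke products is classical (Walsh, 1935), and determinantal choices of interpolation points appear in Belhadji et al. (2020). Lemma A.1 combines these two ideas so that the averaged interpolant depends on only finitely many moments.

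## 6 EXAMPLES

We illustrate the theorems with two settings. No numerical experiments are reported.

### 6.1 A Mostly Hidden Grid

Let $G_1$ be an unweighted rectangular grid, divided into strips of $2\ell+2$ lines. Observe the two middle lines of each strip and one ball of radius 3. This set forces the grid in $\ell$ rounds. Assume (A3), and let $G_2$ have an anchor of radius $C_\kappa(2\ell+1)$.

Corollary 4.3 reconstructs all of $G_1$ from $e^{O_\kappa(\ell)}\log(q/\delta)$ signals. Only about a $1/(\ell+1)$ fraction of its nodes is observed, and the estimator is not told that it is a grid.

### 6.2 Sensors Recorded over Time

Let $G_2$ be a known unweighted time chain, and take the strong product. Any $2r+3$ consecutive observed time points give an anchor of radius $r$ with $\kappa=1/3$. For $r\ge r_0$, Theorem 4.2(i) estimates the direct normalized connections between sensors placed anywhere in an arbitrary connected network. The time points must be consecutive, so regular subsampling in time does not meet this condition.

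## 7 CONCLUSIONS

Given an anchor in each factor, Kronecker and strong product structure separates direct edges from the effects of arbitrarily many hidden nodes. This separation is impossible for general graphs.

The results have two main limitations. The constants depend very poorly on $\kappa$, so the stated sample sizes are not practical. Also, locating anchors from finitely many signals uses (A3), although identifiability does not. We do not know whether (A3) can be removed from that step.

## A Proof of Main Theorems

### A.1 Two Lemmas

The first lemma separates walk lengths.

**Lemma A.1.** *Let $B$ be symmetric and entrywise nonnegative, with $\|B\|\le1$. Suppose that its graph has a shortest path of length $r$ starting at $a$, along which all entries are at least $\beta\in(0,1]$. Put $\nu=\nu_B$.*

*(a) Every monic polynomial $f$ of degree $k\le r-2$ satisfies $\int f^2d\nu\ge\beta^{2k+4}$. In particular, $\nu$ has at least $r-1$ atoms.*

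*(b) For $7\le m\le r-1$, the polynomial $g_t$ in (4) has degree at most $2m+t$, and*
$$\|g_t\|_1\le(t+1)4^m\beta^{-2m-2},\qquad
\sup_{|\lambda|\le1}\Big|\lambda^t-\int\frac{g_t(\mu)}{1-\lambda\mu}\,d\nu(\mu)\Big|\le2^{t+1}e^{-\beta^3m/9}.$$

*Proof.* (a) Let $b$ be the node at distance $k+2$ on the path. Lower powers of $B$ vanish at $(b,a)$, so
$$[(B^2-I)f(B)](b,a)=B^{k+2}(b,a)\ge\beta^{k+2}.$$
The bound follows because $\int f^2d\nu$ is the squared Euclidean norm of $(B^2-I)f(B)e_a$. If $\nu$ had at most $r-2$ atoms, some such $f$ would vanish on all of them.

(b) **Interpolation.** For $\mu\in(-1,1)$, put $\varphi_\mu(z)=(\mu-z)/(1-\mu z)$. Then
$$1-\varphi_\mu(z)\varphi_\mu(\lambda)=\frac{(1-\mu^2)(1-z\lambda)}{(1-\mu z)(1-\mu\lambda)}. \tag{6}$$
Taking $\lambda=\bar z$ shows that $|\varphi_\mu|\le1$ on the closed unit disc. It also gives $|\varphi_\mu(z)|^2\le1-(1-\mu^2)/3$ when $|z|=1/2$.

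For distinct $\mu_1,\dots,\mu_m\in(-1,1)$, define
$$\Phi=\prod_j\varphi_{\mu_j},\qquad \ell_j(z)=\frac{1-\mu_j^2}{1-\mu_jz}\prod_{k\ne j}\frac{\varphi_{\mu_k}(z)}{\varphi_{\mu_k}(\mu_j)}.$$
We claim that
$$\frac{1-\Phi(z)\Phi(\lambda)}{1-z\lambda}=\sum_j\frac{\ell_j(z)}{1-\lambda\mu_j}. \tag{7}$$
Multiplied by $\prod_j(1-\mu_jz)$, both sides are polynomials in $z$ of degree less than $m$. For the left side this follows by telescoping the product and applying (6). The two sides agree at $z=\mu_1,\dots,\mu_m$, which proves (7).

**Averaging.** Let $V$ denote the Vandermonde determinant. Andréief's identity states that
$$\int V(y_1,\dots,y_s)^2\prod_{j=1}^sf(y_j)\,d\nu^{s}=s!\,\det\Big[\int y^{k+l}f\,d\nu\Big]_{k,l=0}^{s-1}.$$
Let $\gamma_k$ be the squared norm of the monic orthogonal polynomial of degree $k$. Then $Z_m=\int V^2d\nu^m=m!\,\gamma_0\cdots\gamma_{m-1}$, which is positive by (a). Draw $(\mu_1,\dots,\mu_m)$ from $Z_m^{-1}V^2d\nu^m$.

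Andréief's identity rewrites (4) as
$$\sum_tg_t(\mu)z^t=\frac m{Z_m}\,\frac{1-\mu^2}{1-\mu z}\int V(\mu_2,\dots,\mu_m)^2\prod_{k\ge2}(\mu_k-\mu)(1-\mu_k\mu)\varphi_{\mu_k}(z)\,d\nu^{m-1}. \tag{8}$$
At $\mu=\mu_1$, the integrand times $(1-\mu^2)/(1-\mu z)$ equals $V(\mu_1,\dots,\mu_m)^2\ell_1(z)$ for distinct points. It vanishes when two points coincide. Averaging (7) and using symmetry therefore gives
$$\sum_tz^t\Big(\lambda^t-\int\frac{g_t(\mu)}{1-\lambda\mu}\,d\nu\Big)=\mathbb E\,\frac{\Phi(z)\Phi(\lambda)}{1-z\lambda}.$$

**Bound on the error.** Let $\pi_k$ be the orthonormal polynomials. Define the $m\times m$ matrix $T(k,l)=\int(1-\mu^2)\pi_k\pi_l\,d\nu$, so that $0\preceq T\preceq I$. Apply Cauchy's estimate on $|z|=1/2$, then Jensen's inequality, then Andréief's identity. The coefficient of $z^t$ above has absolute value at most
$$2^{t+1}\Big(\mathbb E\prod_j\big(1-\tfrac{1-\mu_j^2}{3}\big)\Big)^{1/2}=2^{t+1}\det(I-T/3)^{1/2}\le2^{t+1}e^{-\operatorname{Tr}T/6}.$$

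Comparing leading coefficients gives $|T(k,k+2)|=\sqrt{\gamma_{k+2}/\gamma_k}$. Since $T\succeq0$, we have $T(k,k)+T(k+2,k+2)\ge2|T(k,k+2)|$. Sum these inequalities and apply the arithmetic–geometric mean inequality:
$$\operatorname{Tr}T\ge\sum_{k=0}^{m-3}\sqrt{\frac{\gamma_{k+2}}{\gamma_k}}\ge(m-2)\Big(\frac{\gamma_{m-2}\gamma_{m-1}}{\gamma_0\gamma_1}\Big)^{\frac1{2(m-2)}}\ge(m-2)\beta^{\frac{2m+1}{m-2}}\ge\frac{5m}{7}\beta^3 .$$
Here we used (a), $\gamma_0,\gamma_1\le1$, and $m\ge7$. As $5/42>1/9$, the error bound follows.

**Bound on the coefficients.** The degree bound is visible in (8). The Taylor coefficients of $\prod_{k\ge2}\varphi_{\mu_k}(z)$ have absolute value at most one. Each factor $(\mu_k-\mu)(1-\mu_k\mu)$ has coefficient norm at most 4. Hence
$$\|g_t\|_1\le2(t+1)4^{m-1}\frac{mZ_{m-1}}{Z_m}=\frac{2(t+1)4^{m-1}}{\gamma_{m-1}},$$
and (a) completes the proof. ∎

The second lemma shows that hidden nodes cannot imitate a fully observed part of a product.

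**Lemma A.2.** *Consider a cross in a window $S=S_1\times S_2$. Suppose that one of the following holds:*

*(α) $c_S$ is positive on the links and zero on the forbidden pairs;*

*(β) (A3) holds, $|S_1|,|S_2|\le9/\kappa$, $c_S\ge\kappa/4$ on the links, and $c_S<\tau$ on the forbidden pairs.*

*Then all neighbors of $i_1,i_2,i_3$ lie in $S_1$, and $i_1\sim i_2\sim i_3$.*

*Moreover, take any window $S'=S_1\times S_2'$ and any $b\in S_2'$. The weight $c_{S'}((i_1,b),(i_3,b))$ is zero if all neighbors of $b$ lie in $S_2'$. Otherwise it is positive, and under (A3) it is at least $\kappa^3$.*

*Proof.* Under (A3), each factor node has at most $1/\kappa$ neighbors. In the product, edge weights are at least $\kappa$, degrees are at most $1/\kappa$, and nonzero transition probabilities are at least $\kappa^2$.

**Step 1: a missing neighbor connects a forbidden pair.** Suppose that $i_s$ has a neighbor $j\notin S_1$, and that $a_1$ and $a_3$ are within distance $\ell$ of $a_2$. We construct a walk of length at most $2\ell$ that joins a forbidden pair and has interior outside $S$.

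In the strong case, take a walk from $a_1$ through $a_2$ to $a_3$ of length between 2 and $2\ell$. Pair it with $i_s,j,\dots,j,i_s$, using the loop at $j$.

In the Kronecker case, one of the two distances to $a_2$, or their sum, is even. So some $a_t$ has an even walk of length at most $2\ell$ to $S_2\setminus\{a_t\}$. Take a shortest such walk. By minimality it avoids $S_2$ at even interior times. Pair it with $i_s,j,i_s,j,\dots,i_s$, which avoids $S_1$ at odd times.

The same construction applies with the factors exchanged.

**Step 2: under (β), the distances are at most $N^2+1$.** Suppose that $\operatorname{dist}(i_1,i_2)>N^2+1$. The other three pairs of consecutive nodes are treated in the same way. Put
$$y=(i_2,a_2),\qquad x=(i_1,a_1),\qquad x'=(i_1,a_3).$$
The pair $\{x,x'\}$ is forbidden for both product types.

Let $F_k$ be the set of endpoints of edges of $G_k$ that avoid $S_k$. A node outside $F_k$ belongs to $S_k$ or is adjacent to it, so there are at most $N$ such nodes. Since $p_k>N$, every node is within distance $N$ of $F_k$. A coordinate in $F_k$ can oscillate along an edge that avoids $S_k$. While it does so, the other coordinate can move freely and the product walk avoids $S$.

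Let $H_x(z)$ be the probability that the walk from $z$ first meets $S$ at $x$, counting time zero. By (1), $c_S(y,x)=\sum_zw(y,z)H_x(z)$. So some $z\sim y$ has $H_x(z)\ge\kappa^2/4$. This $z$ differs from $x$, and therefore lies outside $S$.

There is a simple path from $z$ to $x$ that meets $S$ only at its end. It has at least $N^2+1$ nodes before $x$. At most $N^2$ product nodes have both coordinates outside the sets $F_k$. Within $N^2$ steps, the path thus reaches a node with a coordinate in $F_k$. Oscillating that coordinate, we reach some $\bar z\in F_1\times F_2$ in at most $N$ further steps outside $S$. Construct $z'$ and $\bar z'$ from $x'$ in the same way.

Joining these walks through $y$ gives a walk from $\bar z$ to $\bar z'$ of length $\ell_0\le2(N^2+N+1)$. We change its timing. The first coordinate oscillates for $2\ell_0$ steps and then follows its old route. The second follows its old route and then oscillates for $2\ell_0$ steps. At every time at least one coordinate is oscillating, so this walk avoids $S$.

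Hence $z$ and $z'$ are joined outside $S$ in at most $8(N^2+N+1)\le9N^2$ steps. This gives $H_{x'}(z)\ge\kappa^{18N^2}\kappa^2/4$.

Now reduce the network to $S\cup\{z\}$. The total weight $c$ at $z$ is at least $w(z,y)\ge\kappa$, and the weight from $z$ to $x$ is $cH_x(z)$. Eliminating $z$ yields
$$c_S(x,x')\ge c\,H_x(z)H_{x'}(z)\ge\kappa^{18N^2+9}\ge\tau,$$
which contradicts (β).

**Step 3: conclusion.** Under (α), a walk from Step 1 would make a forbidden weight positive. Under (β), Step 2 allows $\ell=N^2+1$, so that weight would be at least $\kappa^{4N^2+3}\ge\tau$. Thus all neighbors of the six nodes lie in their sets $S_k$.

The link weights are therefore true edge weights, which gives $i_1\sim i_2\sim i_3$. In the strong case, the forbidden pair $\{(i_1,a_1),(i_3,a_1)\}$ also gives $i_1\not\sim i_3$.

If all neighbors of $b$ lie in $S_2'$, the weight in the statement equals $W_1(i_1,i_3)W_2(b,b)$. This is zero for both product types. If $b$ has a neighbor $b'\notin S_2'$, the walk $(i_1,b),(i_2,b'),(i_3,b)$ gives the stated lower bounds. ∎

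### A.2 Proof of Theorem 4.1

Take shortest paths of length two starting at $i_0$ and at $a$ in the first model. They form a cross in $S=O$ that satisfies (α). The two models have the same $c_O$, so Lemma A.2 applies to both. It shows that $G_2$ and $G_2'$ have the same closed nodes.

For a closed node $b$, the vector $c\mapsto c_O((i_2,b),(i_1,c))$ is a positive multiple of its transition row in either model. So the rows agree. It follows that the balls of radius $r$ about $a$ agree. So do the entries $A_2(b,c)=\sqrt{P_2(b,c)P_2(c,b)}$ inside them, and the nonzero ones are at least $\kappa$.

Write $\nu=\nu_{A_2}$ and $\nu'=\nu_{A_2'}$. These measures have the same moments through order $2r-4$. The vectors $v_k$, $k\le r-1$, are also the same in both models.

**(a)** Compute (4) and (5) from the exact moments, vectors and covariances. The results are identical in the two models. By (3) and Lemma A.1 with $\beta=\kappa/2$, either model satisfies
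$$\big|\sqrt{\omega_i\omega_j}\,\widehat K_t(i,j)-A_1^t(i,j)\big|\le\varepsilon/8,\qquad t\le h. \tag{9}$$
At $t=0$ this gives $|\omega_i\widehat K_0(i,i)-1|\le\varepsilon/8$. Since $|A_1^t(i,j)|\le1$, we obtain
$$|\widehat A_t(i,j)-A_1^t(i,j)|\le\frac{\varepsilon/4}{1-\varepsilon/8}\le\frac\varepsilon3,\qquad |\widehat\omega_i/\omega_i-1|\le\varepsilon. \tag{10}$$
The triangle inequality proves (a).

**(b)** Fix $u\in\mathbb R^{O_1}$. Let $\sigma$ be the spectral measure of $A_1$ at the vector $\sum_iu_i\omega_i^{-1/2}e_i$, and put $F(\mu)=\int(1-\lambda\mu)^{-1}d\sigma(\lambda)$. Define $\sigma'$ and $F'$ from the second model. By (3),
$$\int fF\,d\nu=\int fF'\,d\nu'\qquad\text{whenever }\deg f\le3p_1.$$

Let $\lambda_1,\dots,\lambda_s$ be the distinct eigenvalues of $A_1$, so $s\le p_1$. Put $\chi(\mu)=\prod_l(1-\lambda_l\mu)$. This is positive on $(-1,1)$, and $\chi F$ is a polynomial of degree less than $s$. For $\deg f\le2s$, the preceding identity and the agreement of moments give
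$$\int f\chi F'\,d\nu'=\int f\chi F\,d\nu=\int f\chi F\,d\nu'.$$

Suppose that $F-F'$ has at most $2s$ zeros in $(-1,1)$. Choose $f$ with simple zeros at its sign changes, so that $f\cdot(F-F')\ge0$. Lemma A.1(a) gives $\nu'$ more than $2s$ atoms. Then $\int f\chi(F-F')d\nu'>0$, a contradiction.

So $F=F'$ at distinct points $\mu_0,\dots,\mu_{2s}\in(-1,1)$. The functions $(1-\lambda\mu_j)^{-1}$ are linearly independent. By dimension, they span all functions
$$\frac{Q(\lambda)}{\prod_j(1-\lambda\mu_j)},\qquad\deg Q\le2s.$$
Both measures therefore integrate these functions equally. Taking $Q=\prod_l(\lambda-\lambda_l)^2$ shows that the nonnegative measure $\sigma'$ is supported on $\{\lambda_l\}$. Taking Lagrange polynomials then gives $\sigma=\sigma'$.

This holds for every $u$. Hence $A_1^t(i,j)/\sqrt{\omega_i\omega_j}$ is the same in both models for every $t$. The case $t=0$ gives $\omega_i=\omega_i'$, and (b) follows. ∎

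### A.3 Proof of Theorem 4.2

We may take $r=r_0$. Put $\eta=\min\{(\kappa^7\zeta/36)^2,\ \kappa\tau/8\}$.

**Concentration.** Let $\mathcal E$ be the event that $|\widehat\Gamma(u)-\Gamma(u)|\le\eta\Gamma(u)$ for every contrast supported on at most $81\kappa^{-2}$ observed nodes.

The singular values of an $n\times s$ standard Gaussian matrix, $s\le n$, lie in $\sqrt n\pm(\sqrt s+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to the whitened contrasts on each support and take a union bound. This gives $\mathbb P(\mathcal E)\ge1-\delta$ when $n\ge C\kappa^{-2}\eta^{-2}\log(q/\delta)$, which the stated sample size ensures. The rest of the proof is deterministic on $\mathcal E$, so it covers all data-dependent choices.

Say that a contrast has *size at most $\alpha$* if it equals $\sum_l\alpha_l(e_{x_l}-e_{y_l})$, with observed nodes and $\sum_l|\alpha_l|\sqrt{R(x_l,y_l)}\le\alpha$. Apply $\mathcal E$ to supports of at most four nodes and expand bilinearly. Contrasts $u,u'$ of sizes at most $\alpha,\alpha'$ then satisfy
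$$|\Gamma(u,u')|\le\alpha\alpha',\qquad|\widehat\Gamma(u,u')-\Gamma(u,u')|\le\eta\alpha\alpha'. \tag{11}$$

**Local regression.** Let $x=(i,b)$ with $i$ and $b$ solid. We show that
$$\operatorname{supp}\widehat p_2^{\,x}=\operatorname{supp}P_2(b,\cdot),\qquad\|\widehat p_2^{\,x}-P_2(b,\cdot)\|_1\le\kappa\zeta. \tag{12}$$
The same argument applies to $\widehat p_1^{\,x}$.

For a contrast $u$, we have $u(y)=\Gamma(Le_y,u)$. The Cauchy–Schwarz inequality gives
$$u(y)^2\le d(y)\Gamma(u). \tag{13}$$
In particular, $R(x,y)\ge1/d(x)$ for all $y\ne x$.

The node $x$ has at most $\kappa^{-2}$ neighbors. Each neighbor $y$ satisfies $d(y)\le\kappa^{-2}d(x)$ and $R(x,y)\le\kappa^{-2}/d(x)$. Since $\widehat R/R\in[1/2,3/2]$, the set $C_x$ contains all neighbors other than $x$. For the same reason, every $y\in C_x$ has $R(x,y)\le9\kappa^{-4}/d(x)$.

Let $\theta^*$ be proportional to $w(x,\cdot)$ away from $x$. It is feasible, and $e_x-\theta^*$ is a multiple of $Le_x$. Thus every feasible $\theta$ satisfies
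$$\Gamma(e_x-\theta)=\Gamma(e_x-\theta^*)+\Gamma(\theta-\theta^*).$$
By (11) and the optimality of $\widehat\theta$, we get $\Gamma(\widehat\theta-\theta^*)\le18\eta\kappa^{-4}/d(x)$. By (13), the error at each neighbor is at most $\sqrt{18\eta}\,\kappa^{-3}$. Both vectors are probability vectors, so $\|\widehat\theta-\theta^*\|_1\le9\kappa^{-5}\sqrt\eta$.

The marginal $\sum_{j\ne i}\theta^*(j,\cdot)$ is proportional to $P_2(b,\cdot)$ and has mass at least $\kappa$. After normalization, the error is therefore at most $18\kappa^{-6}\sqrt\eta\le\kappa\zeta/2$. Nonzero true entries are at least $\kappa$, so thresholding selects the true support. The second normalization at most doubles the error. This proves (12).

**Locating an anchor in case (iii).** On $\mathcal E$, each estimated reduced Laplacian lies between $(1+\eta)^{-1}L_S$ and $(1-\eta)^{-1}L_S$. The diagonal of $L_S$ is at most $1/\kappa$, so
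$$|\widehat c_S-c_S|\le2\eta/\kappa\le\tau/4.$$

Consider the cross formed by shortest paths of length two from the two anchors. By (12), its window contains all neighbors of its nodes. Its links have weight at least $\kappa$ and its forbidden pairs have weight zero, so it is accepted.

Conversely, every accepted cross satisfies (β). Under (A3), closed nodes are solid, so Lemma A.2 shows that $i_2$ is solid. That lemma and (12) show that exactly the closed nodes of $G_2$ are declared closed, with their true neighbors. The search therefore returns an anchor.

In all three cases, we now have the correct ball $U$ and estimated rows that satisfy (12).

**Error in the covariances.** Let $b,c,b'$ be a walk in $G_2$ with $b\ne b'$, and let $i$ be any node of $G_1$. The routes $(i,b),(j,c),(i,b')$, for $j\sim i$, are edge-disjoint after loops are dropped. Send flow $P_1(i,j)$ along each. Thomson's principle gives
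$$R((i,b),(i,b'))\le\frac1{d_1(i)}\Big(\frac1{W_2(b,c)}+\frac1{W_2(c,b')}\Big).$$

Fix $k\le r-1$. Both $v_k$ and $\widehat v_k$ are supported on endpoints of walks of length $k+2$ from $a$. By solidity, every edge on these walks has weight at least $\kappa^{r+1}d_2(a)$. Any two such endpoints are joined through $a$ by an even walk of length at most $2(r+1)$. Their resistance in row $i$ is thus at most
$$2(r+1)\kappa^{-r-1}/\omega_i\le\kappa^{-2r-2}/\omega_i.$$

Both vectors have $\ell_1$ norm at most 2, and (12) gives $\|\widehat v_k-v_k\|_1\le2r\kappa\zeta$. A contrast $v$ is a combination of differences within its support, with total coefficient $\|v\|_1/2$. So $e_i\otimes v_k$ and $e_i\otimes\widehat v_k$ have size at most $\kappa^{-r-1}\omega_i^{-1/2}$. Their difference has size at most $r\kappa\zeta$ times this bound. By (3) and (11),
$$\Big|\sqrt{\omega_i\omega_j}\,\widehat\Gamma(e_i\otimes\widehat v_k,e_j\otimes\widehat v_0)-\big[\psi_k^{A_2}(A_1)\big](i,j)\Big|\le(r+1)\kappa^{-2r-2}\zeta. \tag{14}$$

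**Error in the filter.** For the analysis, let $B$ equal $\widehat B$ on $U\times U$ and $A_2$ elsewhere. Replacing $\widehat B$ by $B$ does not change the moments used in (4). By (12),
$$\frac{1-\zeta}{1+\zeta}A_2\le B\le A_2\qquad\text{entrywise}.$$
Hence $\|B\|\le1$ and $\|A_2-B\|\le2\zeta$. Lemma A.1 applies to $B$ with $\beta=\kappa/2$. For $t\le h$, it gives approximation error at most $\varepsilon/16$ and
$$\|g_t\|_1\le\kappa^{-(6m+h+4)}\le\kappa^{-3r}.$$

For $|\lambda|<1$, put $Q=I-A_2^2$ and $J=(I-\lambda A_2)^{-1}$. Define $Q'$ and $J'$ from $B$ in the same way. Then $\|QJ\|,\|J'Q'\|\le2$, and
$$QJQ-Q'J'Q'=QJ(Q-Q')+\lambda QJ(A_2-B)J'Q'+(Q-Q')J'Q'.$$
This difference has norm at most $12\|A_2-B\|$. Also $\|A_2^k-B^k\|\le k\|A_2-B\|$. It follows that
$$\sup_{|\lambda|\le1}|\psi_k^{A_2}(\lambda)-\psi_k^B(\lambda)|\le(4k+24)\zeta, \tag{15}$$
where the endpoints follow by continuity.

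**Total error.** The bounds (14) and (15) sum to at most $\kappa^{-4r}\zeta$. Therefore
$$\big|\sqrt{\omega_i\omega_j}\,\widehat K_t(i,j)-A_1^t(i,j)\big|\le\frac\varepsilon{16}+\kappa^{-7r}\zeta=\frac\varepsilon{16}+\kappa^r\le\frac\varepsilon8 .$$
This is (9), and (10) gives the claimed accuracy.

There are at most $q^3$ crosses, each with a window of at most $81\kappa^{-2}$ nodes. The determinants in (4) can be computed modulo $z^{h+1}$ in polynomially many operations. Since $r_0$ and $1/\kappa$ are at most $n$, the operation count follows. ∎

### A.4 Proof of Corollaries 4.3 and 4.4

*Corollary 4.3.* Put $\Delta=\lfloor\kappa^{-1/2}\rfloor$, and apply Theorem 4.2(iii) with $\varepsilon=\kappa^h(\Delta!)^{-h}/(10\Delta)$. Then $r_0=O_\kappa(h)$.

Under (A3), $A_1^t(i,j)$ is at least $\kappa^t$ if a walk of length $t$ joins $i$ to $j$, and is zero otherwise. Thresholding at $\kappa^h/2$ proves (a).

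For (b), degrees are integers at most $\Delta$. The algorithm supplies a closed node $i_0$, whose degree is known from (a). Rounding $d_1(i_0)\widehat\omega_i/\widehat\omega_{i_0}$ gives every observed degree. Next,
$$P_1^t(i,j)=A_1^t(i,j)\sqrt{d_1(j)/d_1(i)}$$
is an integer multiple of $(\Delta!)^{-t}$. Rounding therefore gives all these entries exactly for $t\le h$.

Suppose that we know the degrees on the marked set $\Omega$, and the entries of $A_1^t$ on $\Omega\times\Omega$ for $t\le h'$, where $h'\ge3$. Then we know how many unmarked neighbors each $u\in\Omega$ has. If it has exactly one, say $u'$, then
$$f_u:=A_1e_u-\sum_{v\in\Omega}A_1(v,u)e_v=\frac{e_{u'}}{\sqrt{d_1(u)d_1(u')}}.$$
The quantities $f_u^TA_1^tf_v$ and $f_u^TA_1^te_v$ can be computed from the known entries for $t\le h'-2$. At $t=0$, they give the degrees of the new nodes and show which new nodes coincide. After normalization, they give $A_1^t$ on the enlarged marked set for $t\le h'-2$.

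Each round thus reduces $h'$ by two. After at most $(h-1)/2$ rounds, we know all of $A_1$. ∎

*Corollary 4.4.* A ball of radius $r+1$ has at most $M$ nodes. If it is fully observed, its center is an anchor of radius $r$, because (A3) holds and $p_k>M$. Each hidden node belongs to at most $M$ of these $p_k$ balls, which proves the first claim.

Each ball meets at most $M^2$ balls, so a greedy choice gives at least $p_k/M^2$ disjoint ones. They are fully observed independently, each with probability at least $\rho^M$. This proves the second claim. For the last, apply Corollary 4.3(a) to each factor with $h=1$ and $\delta=1/(p_1p_2)$. ∎

### A.5 Proof of Theorem 4.5

**(a)** The normalized adjacency matrix of the cycle has eigenvalues $\mu_s=\cos(2\pi s/(2r+1))$, $0\le s\le r$. They satisfy $\mu_0=1$ and $\prod_s|\mu_s|=2^{-r}$. Diagonalizing the cycle shows that the observed law depends on $G_1$ only through the Schur complements of $D_1-\mu_sW_1$ on $O_1$.

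Start with a fully observed unweighted path on nine nodes, with ends $i$ and $j$. Its middle node remains an anchor of radius 2 when we attach anything at the ends. Attachments with disjoint hidden nodes make additive contributions to the Schur complement on $\{i,j\}$. Scaling the weights of an attachment scales its contribution. For $0<\lambda<1$, put
$$f_\lambda(\mu)=\frac{(1-\lambda)\mu^2}{1-\lambda\mu},\qquad E=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
We use three attachments.

- An *edge* of weight 1 contributes $I-\mu E$.
- A *bridge* has two hidden nodes. Each is joined to both ends with weight 1, and they are joined to each other with weight $2\lambda/(1-\lambda)$. It contributes $2I-f_\lambda(\mu)(I+E)$.
- A *pair of triangles* has two hidden nodes at each end. They are joined to that end with weight $1/2$ and to each other with weight $\lambda/(2-2\lambda)$. It contributes $(1-f_\lambda(\mu))I$.

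The contribution of a bridge minus that of a pair of triangles is $I-f_\lambda(\mu)E$.

Take $\lambda_k=(r+k)/(4r)$ for $0\le k\le r$. Define $c_k$ by the partial fraction expansion
$$\frac1\mu\Big(1-\frac{\prod_s(1-\mu/\mu_s)}{\prod_k(1-\lambda_k\mu)}\Big)=\sum_k\frac{c_k(1-\lambda_k)}{1-\lambda_k\mu}.$$
Evaluating at $\mu_s$ gives $\sum_kc_kf_{\lambda_k}(\mu_s)=\mu_s$. In particular, $\sum_kc_k=1$. Hence
$$I-\mu_sE=\sum_kc_k\big(I-f_{\lambda_k}(\mu_s)E\big)\qquad\text{for all }s. \tag{16}$$

To build $G_1$, attach the edge, a pair of triangles for each $c_k>0$, and a bridge for each $c_k<0$. The attachment for index $k$ has parameter $\lambda_k$ and is scaled by $|c_k|$. To build $G_1'$, omit the edge and exchange bridges with pairs of triangles. By (16), the observed laws agree. Each graph has at most $9+4(r+1)$ nodes.

It remains to bound the coefficients. We have $|1-1/(\lambda_k\mu_s)|\le5/|\mu_s|$, and
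$$\prod_{l\ne k}|1-\lambda_l/\lambda_k|\ge\frac{k!\,(r-k)!}{(2r)^r}\ge(4e)^{-r}.$$
Taking residues gives
$$|c_k|=\frac{\lambda_k}{1-\lambda_k}\cdot\frac{\prod_s|1-1/(\lambda_k\mu_s)|}{\prod_{l\ne k}|1-\lambda_l/\lambda_k|}\le5^{r+1}(8e)^r.$$
Therefore $A_1(i,j)\ge(2+2\sum_k|c_k|)^{-1}\ge e^{-Cr}$, while $A_1'(i,j)=0$.

**(b)** Let $G_2$ be an unweighted even cycle with every second node observed, and let $H_2$ be its hidden set. For an unweighted 4-regular $G_1$, the hidden product nodes are pairwise nonadjacent and have degree 8. Thus
$$L_O=8I-\tfrac18W_1^2\otimes\big(W_2(O_2,H_2)\,W_2(H_2,O_2)\big).$$

For $s\ge5$, let $G_1$ be the circulant graph on $\mathbb Z_{2s}$ with steps $\pm1,\pm2$. Let $G_1'$ have steps $s\pm1,s\pm2$. These graphs are edge-disjoint, and $(W_1')^2=W_1^2$. This square is irreducible, because $G_1$ is connected and contains a triangle. So both first factors are connected and nonbipartite, and both products are connected. They have the same $L_O$.

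**(c)** Let $L_0$ correspond to the first factor being the cycle on $p_1$ nodes. Let $L_v$ correspond to adding the chord $\{v,v+2\}$. This adds $2p_2$ unit edges to the product. The ends of each new edge are already joined by a walk of length $p_2-1$, so their resistance under $L_0$ is less than $p_2$.

Since $L_v\succeq L_0$, the Gaussian divergence formula gives
$$\mathrm{KL}\big(\mathcal N(0,L_v^\dagger)\,\|\,\mathcal N(0,L_0^\dagger)\big)\le\tfrac12\operatorname{Tr}\big((L_v-L_0)L_0^\dagger\big)\le p_2^2 .$$
There are $p_1$ choices of $v$. By Fano's inequality, the average probability of identifying $v$ is at most $(np_2^2+\log2)/\log p_1$. Requiring this to be at least $1/2$ proves the claim. ∎
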